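# On the computational price of bona fide density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative kernels limit the IMSE of a $k$-variate density estimator to the order $n^{-4/(4+k)}$. Gajek's projection removes this limit and still yields a bona fide density. We show that in high dimension the limit returns as a computational barrier. Consider densities on a torus whose dimension is a sufficiently large power of $n$, with all $k$-variate marginals, $k\ge2$, bounded and in a sufficiently large Sobolev ball of order $s>2$. A bona fide estimator whose marginals are computable by circuits of polynomial size can have worst marginal IMSE $o(n^{-4/(4+k)})$ if and only if $\mathrm{NP}\subset\mathrm{P/poly}$. Assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$, we also find the best computable rate for every prescribed amount of negative mass.

## 1. Introduction

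A density estimator is called bona fide if it is nonnegative and has integral one. Whether this requirement increases the integrated mean square error (IMSE) is an old question. The work closest to this paper falls into five groups.

(1) In $k$ dimensions, nonnegative kernels with a fixed bandwidth give IMSE of order $n^{-4/(4+k)}$ at best. With $s>2$ derivatives the minimax order is $n^{-2s/(2s+k)}$. It is reached by signed kernels [Parzen (1962)], for example by the jackknife combinations of Schucany and Sommers (1977).

(2) Gajek (1986) gave a simple algorithm that projects a signed estimator onto the bona fide densities and never increases the weighted IMSE; see also Glad, Hjort and Ushakov (2003). Variable bandwidths provide another route to fast bona fide estimators [Abramson (1982), Giné and Sang (2010)]. In fixed dimension, therefore, nonnegativity is free.

(3) With many variables one often wants a single joint density whose low-dimensional marginals are all accurate. Deciding whether given pairwise marginals belong to a joint law is NP-hard [Pitowsky (1991)], and fitting a model from its moments can be intractable [Montanari (2015)]. These results do not restrict a statistician who holds the sample, since the empirical marginals always belong to a joint law.

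(4) Ullman and Vadhan (2020) used probabilistically checkable proofs to show, assuming one-way functions, that differentially private synthetic data with accurate pairwise marginals cannot be generated efficiently. This is the closest result to ours, and we borrow their idea of enforcing a proof through marginals. Their obstruction is privacy: without it one could return the sample.

(5) Gaps between minimax and computable rates are known in sparse parametric problems, under the planted clique hypothesis [Berthet and Rigollet (2013)] or under $\mathrm{NP}\not\subset\mathrm{P/poly}$ [Zhang, Wainwright and Jordan (2014)]. The latter hypothesis says that Boolean satisfiability has no circuits of polynomial size.

We prove that, under this last hypothesis, nonnegativity alone creates a gap. Suppose that the number of variables is a large power of $n$ and that all $k$-variate marginals, $k\ge2$, are to be estimated. A computable signed estimator attains the minimax rate, and so does a bona fide estimator. But no estimator that is both computable and bona fide has a better worst-case rate than the ordinary Gaussian kernel estimator. More generally, we determine how much negative mass is needed for each intermediate rate.

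## 2. The main result

Let $\mathbb T=\mathbb R/\mathbb Z$ and $S=\mathbb T^d$; the torus is used to avoid boundary effects. Let $x^n=(x_1,\dots,x_n)$ be an independent sample from a density $f$ on $S$. Fix an integer $k\ge2$ and a real $s>2$. The letter $J$ denotes a $k$-element subset of $\{1,\dots,d\}$, and $f_J$ is the corresponding marginal.

For a function $g$ on a torus with Fourier coefficients $c_\nu(g)$, write $\|g\|$ for the $L_2$ norm and put $|g|_s^2=\sum_\nu|\nu|^{2s}|c_\nu(g)|^2$. Let $\mathscr F$ be the class of densities on $S$ such that
$$\|f_J\|_\infty\le L,\qquad |f_J|_s\le L\qquad\text{for all }J.$$

An estimator $\hat f(\cdot,x^n)$ is an integrable function on $S$ with integral one. It has *negative mass at most* $\delta$ if $\int_S\max(0,-\hat f)\le\delta$ for every sample. Thus $\delta=0$ means bona fide. The risk is the worst marginal IMSE,
$$R(\hat f,f)=\max_J E\|\hat f_J-f_J\|^2 .$$

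The dimension $d=d_n$ will be polynomial in $n$. A sequence of estimators is *tractable* if, for every fixed $q$, there are randomized Boolean circuits of size polynomial in $n$ with the following property. They read leading binary digits of the observations and, for every sample, with probability at least $9/10$, return the integrals of all $\hat f_J$ over all dyadic cubes of side at least $n^{-q}$, each to within $n^{-q}$.

For $0\le\delta\le1$ put
$$\Delta=\max\bigl(\delta,\;n^{-2/(4+k)}\bigr),\qquad r_n(\delta)=n^{-2s/(2s+k)}\,\Delta^{-k(s-2)/(2s+k)} .\tag{1}$$
In particular $r_n(0)=n^{-4/(4+k)}$ and $r_n(1)=n^{-2s/(2s+k)}$.

**THEOREM 1.** *For $k\ge2$ and $s>2$ there are positive constants $A$, $L_0$ and $c$ with the following property. Let $L\ge L_0$, let $n^A\le d_n\le n^{O(1)}$, and let $\delta_n\in[0,1]$.*

(i) *There is a tractable estimator with negative mass at most $\delta_n$ for which $\sup_{\mathscr F}R(\hat f,f)=O(r_n(\delta_n))$.*

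(ii) *If $\mathrm{NP}\not\subset\mathrm{P/poly}$, then every tractable estimator with negative mass at most $\delta_n$ satisfies*
$$\limsup_{n\to\infty}\ \frac{\sup_{f\in\mathscr F}R(\hat f,f)}{r_n(\delta_n)}\ \ge\ c .$$

(iii) *There is a bona fide estimator $f^*$ with $\sup_{\mathscr F}R(f^*,f)=O(n^{-2s/(2s+k)})$, which is the minimax order. If $\mathrm{NP}\subset\mathrm{P/poly}$, it can be chosen tractable.*

**REMARK 1.** Take $\delta_n=0$. By (ii) and (iii), a tractable bona fide estimator with maximal risk $o(n^{-4/(4+k)})$ exists if and only if $\mathrm{NP}\subset\mathrm{P/poly}$. For bivariate marginals the two rates are $n^{-2/3}$ and $n^{-s/(s+1)}$. Under the hypothesis of (ii), negative mass $O(n^{-2/(4+k)})$ does not improve the rate, and the minimax rate is unattainable whenever $\delta_n\to0$.

**REMARK 2.** No linearity, locality or equivariance is assumed. The joint estimate need not even be evaluated or sampled: it only has to exist. The theorem also covers every polynomial-time procedure that turns the sample into synthetic observations with a density, because repeated runs give the required integrals.

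**REMARK 3.** Gajek's algorithm can be applied cheaply to each marginal of a signed estimator, but the results need not be the marginals of one density. Under the hypothesis of (ii), every tractable way of making them so loses a power of $n$. For $k=1$ one can simply multiply the corrected marginals, so the condition $k\ge2$ is necessary.

**REMARK 4.** Our exponent $A$ is large, and we do not determine its least value. Smoothness is assumed for the marginals only. The lim sup in (ii) becomes a lim inf if satisfiability has no polynomial circuits even on an infinite set of input lengths.

## 3. Proof of Theorem 1

The upper bounds are short and come first. The lower bound takes seven lemmas. We write $e(x)=\exp(2\pi ix)$, "av" for an arithmetic mean, and $\operatorname{dist}$ for the fraction of positions in which two words differ. Throughout, $n$ is large.

### Proof of (i)

Let $\hat f^{\,v}$ be the wrapped Gaussian kernel estimator, whose Fourier coefficients are the empirical ones multiplied by $\exp(-v|\nu|^2)$. It is bona fide, and its marginals are estimators of the same kind. For $v\le1$ each marginal has bias at most $Lv$ in norm and integrated variance at most $Cn^{-1}v^{-k/2}$. The choice $v=n^{-2/(4+k)}$ settles the case $\delta\le n^{-2/(4+k)}$.

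Otherwise we use a jackknife. Put $\sigma=\lceil s/2\rceil$, take nodes $t_0=\theta\in(0,1/2]$ and $t_j=j$ for $1\le j\le\sigma$, and let $a_j$ be the Lagrange weights for extrapolation to $0$. Then $\sum a_j=1$, $a_0>0$ and $\sum_{j\ge1}|a_j|\le C_s\theta$ for a constant $C_s\ge2$. With $\theta=\delta/C_s$, the estimator
$$\hat f=\sum_j a_j\hat f^{\,t_jv/\theta}$$
has negative mass at most $\delta$.

Its Fourier multiplier is $\mu(x)=\sum a_j\exp(-t_jx)$ at $x=v|\nu|^2/\theta$. The interpolation remainder gives $|1-\mu(x)|\le\theta x^{\sigma+1}$, and directly $|1-\mu(x)|\le a_0\theta x+C_s\theta$. Hence $|1-\mu(x)|\le C\theta x^{s/2}$ for all $x\ge0$, and
$$R(\hat f,f)\le C\bigl(L^2\theta^{2-s}v^s+n^{-1}v^{-k/2}\bigr).$$
Take $v=(\theta^{s-2}/n)^{2/(2s+k)}$ to obtain (1). In both cases all smoothing parameters lie between fixed powers of $n$, so the estimator is tractable. □

### Proof of (iii)

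It is classical that every estimator of a density on $\mathbb T^k$, subject to our two bounds with $L\ge2$, has maximal IMSE at least $c'n^{-2s/(2s+k)}$, where $c'=c'(k,s)>0$. This is Assouad's bound for perturbations of the uniform density [see Tsybakov (2009), Chapter 2]. Adding independent uniform coordinates gives, for every estimator,
$$\sup_{\mathscr F}R(\hat f,f)\ge c'n^{-2s/(2s+k)}.\tag{2}$$

Let $g_J$ be the Fourier series estimator of $f_J$ with frequencies $|\nu|_\infty\le D=\lceil n^{1/(2s+k)}\rceil$. Its bias is at most $LD^{-s}$ in norm. The variable $Z=\|g_J-Eg_J\|$ is a supremum of centred empirical means of functions bounded by $CD^{k/2}$ and with variances at most $L$. Talagrand's inequality [Bousquet (2002)] therefore gives
$$P\bigl(Z>2EZ+C\sqrt{Lt/n}+CD^{k/2}t/n\bigr)\le e^{-t}.$$
Since $EZ^2\le CD^k/n$ and there are polynomially many sets $J$,
$$E\max_J\|g_J-f_J\|^2=O(n^{-2s/(2s+k)}).$$

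Call a *candidate* any density $\hat f^{\,1/n}$ built on $d^kn^{k+2}$ centres from a dyadic grid of sufficiently small mesh $n^{-O(1)}$. If the centres were drawn independently from $f$, each marginal bias would be at most $L/n$, and the integrated variances of all marginals would sum to $O(n^{-2})$. After rounding the centres, some candidate $p$ thus has $\max_J\|p_J-f_J\|=O(1/n)$.

The criterion $\max_J\|p_J-g_J\|$ can be computed to within $1/n$ in polynomial time. Let $f^*$ be the lexicographically first candidate minimizing the computed value. Then
$$\max_J\|f^*_J-f_J\|\le2\max_J\|g_J-f_J\|+O(1/n),$$
which proves the risk bound. Candidates have descriptions of polynomial length, so $f^*$ can be found with polynomially many queries to an NP oracle. If $\mathrm{NP}\subset\mathrm{P/poly}$, polynomial circuits answer these queries. □

### Proof of (ii)

The idea is to spread $f$ around a long list of points and to attach a Boolean formula to each point. The marginals force any nearly nonnegative estimate to stay near points whose formulas are satisfiable. A sample exhibits satisfying assignments for at most $n$ of them. An estimate with risk much below $r_n(\delta)$ cannot be concentrated near only $n$ points, so it certifies that a further formula is satisfiable.

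Suppose that a tractable estimator with negative mass at most $\delta=\delta_n$ satisfies
$$\sup_{\mathscr F}R(\hat f,f)\le c\,r_n(\delta)\tag{3}$$
for all large $n$. We shall choose a small $c_1\le1$, then a small $c$, and deduce $\mathrm{NP}\subset\mathrm{P/poly}$. From now on, constants $C,C_1,C_2$ depend only on $k$ and $s$.

By (2) and (3), $\Delta\le c_1$ if $c$ is small enough. Define positive integers
$$\lambda=\lfloor(c_1/\Delta)^{1/2}\rfloor,\qquad B=\lfloor(n/\lambda^{4+k})^{1/(2s+k)}\rfloor,\qquad b=\lambda B,\qquad K=\lceil B^{2s}\rceil .$$
Then $\lambda,B\le n^{1/6}$ and $K\le n$. Substitution in (1) gives
$$\delta\lambda^2\le c_1,\qquad \lambda^4K+n/b^k\le C'/r_n(\delta),\tag{4}$$
where $C'$ depends on $k$, $s$ and $c_1$.

Put $M=n^3$ and $m=KM$, and divide $\{1,\dots,m\}$ into $M$ groups of size $K$. A *block* $\beta$ consists of a group and a frequency $\nu\in\{1,\dots,B\}$. For $u\in\mathbb T^m$, let $F^\beta(u)\in\mathbb R^{2K}$ be the unit vector with entries $K^{-1/2}\cos2\pi\nu u_j$ and $K^{-1/2}\sin2\pi\nu u_j$, where $j$ runs over the group. A *word* $w$ consists of signs $w^\beta_l$, one for each block $\beta$ and each $l\le M$. We call these signs its letters.

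The first lemma represents $F^\beta(u)$ by signs that depend only weakly on each $u_j$. It uses the complex Riesz product of Salem and Zygmund (1947).

**LEMMA 1.** *There are $g_1,\dots,g_M\in\{\pm1\}^{2K}$ such that $G=\operatorname{av}_lg_lg_l^T$ has operator norm at most $2$ and the following holds. Let $U$ be uniform on $\mathbb T^m$. Given $U$, let the $W^\beta_l$ be independent signs with means*
$$\tfrac12\operatorname{Im}\prod_{j=1}^{2K}\bigl(1+i\,g_{lj}F^\beta_j(U)\bigr).\tag{5}$$
*Put $Hw^\beta=2\operatorname{av}_lw^\beta_lg_l$. Then:*

(a) *$E|F^\beta(U)-HW^\beta|^2\le1/(2n)$ for every $\beta$.*

(b) *Let $I$ be a set of at most $k$ coordinates of $U$, let $O$ be a set of at most $k$ letter positions, and let $\omega\in\{\pm1\}^O$. Then $\pi(u_I)=P(W_O=\omega\mid U_I=u_I)$ satisfies $|\pi|_s\le C$.*

PROOF. The product in (5) has modulus at most $\exp(1/2)<2$, so the means are admissible. Choose the $g_l$ independently and uniformly. Expanding the product shows that, given $U$, the vectors $2W_l^\beta g_l$ are independent with mean $F^\beta(U)$. Their squared length is $8K$. The expectation in (a), averaged over the $g_l$, is therefore at most $8K/M\le8/n^2$. It does not depend on $\beta$, because the law of $F^\beta(U)$ does not. The expected squared Hilbert–Schmidt distance of $G$ from the identity is at most $4K^2/M\le4/n$. Markov's inequality yields a choice satisfying both (a) and the norm bound.

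The probability $P(W_O=\omega\mid U=u)$ is a product of at most $k$ factors in $[0,1]$. Each factor is a trigonometric polynomial of degree at most $2B$ in every $u_j$, and it changes by at most $CK^{-1/2}$ when one $u_j$ changes. Integrating out the coordinates outside $I$ gives a trigonometric polynomial of degree at most $2kB$ in each variable, with oscillation at most $CK^{-1/2}$. Hence $|\pi|_s\le CB^sK^{-1/2}\le C$. □

Define
$$Q(u,w)=\operatorname{av}_\beta|F^\beta(u)-Hw^\beta|^2 .$$
The norm bound on $G$ gives $|Hx|^2\le8\operatorname{av}_lx_l^2$. Consequently
$$0\le Q\le16,\qquad \operatorname{av}_\beta|Hw^\beta-Hw'^\beta|^2\le32\operatorname{dist}(w,w').\tag{6}$$
Put also $\Psi_\nu(u,u')=\operatorname{av}_{j\le m}e(\nu(u_j-u'_j))$. Fix a $C^\infty$ density $\chi$ supported in $[-1,1]$, and let $\xi\in\mathbb T^m$ have independent coordinates with density $n\chi(n\,\cdot)$.

**LEMMA 2.** *For $N=n^{\lceil2s\rceil+15k+5}$ there are pairs $(u^\tau,w^\tau)$, $1\le\tau\le N$, such that:*

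(a) *$Q(u^\tau,w^\tau)\le1/n$ for all $\tau$.*

(b) *$|\Psi_\nu(u^\tau,u^{\tau'})|\le n^{-5/4}$ for $\tau\ne\tau'$ and $1\le\nu\le b$.*

(c) *Let $\tau$ be uniform and independent of $\xi$. For $I,O,\omega$ as in Lemma 1, the subdensity $p$ of $(u^\tau+\xi)_I$ on the event $w^\tau_O=\omega$ satisfies $\|p\|_\infty+|p|_s\le C$. If $O$ is empty, then $\|p-1\|_\infty\le n^{-2}$.*

PROOF. Take $N$ independent copies of $(U,W)$. The variable $Q(U,W)$ is the mean of $M$ independent variables in $[0,16]$, one per group, and $EQ\le1/(2n)$. By Hoeffding's inequality, each inequality in (a) fails with probability at most $\exp(-n/512)$. Likewise each inequality in (b) fails with probability at most $4\exp(-\sqrt n/4)$. There are polynomially many of them.

The Hilbert norm $\|g\|_*=(\|g\|^2+|g|_{s+k}^2)^{1/2}$ dominates $\|g\|_\infty+|g|_s$ up to a constant. The function $p$ is the mean of $N$ independent functions, each of $*$-norm at most $Cn^{s+2k}$. Thus $E\|p-Ep\|_*^2\le Cn^{2s+4k}/N$. There are at most $Cn^{11k}$ triples $(I,O,\omega)$. With probability tending to one, therefore,
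$$\|p-Ep\|_\infty+|p-Ep|_s\le n^{-2}$$
for all of them. Finally, $Ep$ is the convolution of $\pi$ with the density of $\xi_I$. Since $0\le\pi\le1$, and $\pi=1$ for empty $O$, Lemma 1(b) gives (c). □

Fix such a list. For a nonempty set $\mathcal T\subset\{1,\dots,N\}$ with at most $n$ elements, define
$$\Gamma(u,u')=\operatorname*{av}_{J\subset\{1,\dots,m\}}\ \operatorname*{av}_{\nu\in\{1,\dots,b\}^J}\cos2\pi\nu\cdot(u_J-u'_J),\qquad \Phi(u)=\sum_{\tau\in\mathcal T}\Gamma(u,u^\tau).$$
The function $\Phi$ detects concentration near the points indexed by $\mathcal T$, and its integral depends only on $k$-variate marginals.

**LEMMA 3.** *For every $u$ we have $\sum_{\tau\in\mathcal T}|\Gamma(u,u^\tau)|\le5/4$. For all $u$, $w$ and $\tau\in\mathcal T$,*
$$\Phi(u)\ge\tfrac12-C_1\lambda^2\bigl[Q(u,w)+\operatorname{dist}(w,w^\tau)\bigr].\tag{7}$$

PROOF. If the $k$ indices in $J$ were drawn with replacement, $\Gamma$ would equal $\operatorname{Re}(\operatorname{av}_{\nu\le b}\Psi_\nu)^k$. Since $k\ge2$ and $|\Psi_\nu|\le1$,
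$$|\Gamma|\le\operatorname{av}_{\nu\le b}|\Psi_\nu|^2+k^2/m .$$
For fixed $\nu$, the number $\Psi_\nu(u,u')$ is an inner product of unit vectors. By Lemma 2(b), the Gram matrix of the vectors belonging to $\mathcal T$ has norm at most $1+n^{-1/4}$. Hence $\sum_{\tau\in\mathcal T}|\Psi_\nu(u,u^\tau)|^2\le1+n^{-1/4}$. As $n/m\to0$, the first assertion follows. It implies
$$\Phi(u)\ge2\Gamma(u,u^\tau)-\tfrac54=\tfrac34-2\bigl[1-\Gamma(u,u^\tau)\bigr].\tag{8}$$

Let $D_B(x)=\operatorname{av}_{\nu\le B}|1-e(\nu x)|^2$. Write $\nu\le b$ as $qB+r$ with $0\le q<\lambda$ and $1\le r\le B$. Subadditivity of $|1-e(\cdot)|$ gives
$$|1-e(\nu x)|\le(\lambda+1)|1-e(rx)|+\lambda|1-e((B-r)x)|,$$
so $D_b\le9\lambda^2D_B$. Using subadditivity again, then (6) and Lemma 2(a), we get
$$\begin{aligned}2\bigl[1-\Gamma(u,u^\tau)\bigr]&\le k^2\operatorname{av}_jD_b(u_j-u^\tau_j)\\&\le9k^2\lambda^2\operatorname{av}_\beta|F^\beta(u)-F^\beta(u^\tau)|^2\\&\le27k^2\lambda^2\bigl[Q(u,w)+32\operatorname{dist}(w,w^\tau)+1/n\bigr].\end{aligned}$$
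Since $\lambda^2/n\to0$, (8) gives (7). □

We next need to control $\operatorname{dist}(w,w^\tau)$ through pairs of coordinates. The tool is the assignment tester, a form of the PCP theorem.

**LEMMA 4** [Dinur (2007)]. *There are a finite alphabet $\Sigma_0$, a constant $\gamma>0$ and a polynomial-time algorithm that converts a Boolean circuit into a list of constraints on two variables each. The variables are the input bits of the circuit and auxiliary variables with values in $\Sigma_0$. Every accepted input can be extended, in polynomial time, to an assignment satisfying all constraints. An assignment whose input part is at distance $\varepsilon$ from the set of accepted inputs violates at least a fraction $\gamma\varepsilon$ of the constraints.*

The auxiliary variables could depend on $u^\tau$ in a very irregular way, which would destroy the smoothness of the marginals. We hide them by the secret-sharing computation of Ben-Or, Goldwasser and Wigderson (1988). The idea of checking such a computation through pairs of its participants is due to Ishai, Kushilevitz, Ostrovsky and Sahai (2007).

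**LEMMA 5.** *There is a finite alphabet $\Sigma$, depending only on $k$, with the following property. Let $\mathcal C$ be a circuit that accepts some input $(w,a)$, where $a$ is no longer than $w$. From $\mathcal C$ one can construct an integer $\ell$, maps $z\mapsto w(z)$ and $z\mapsto V(z)$ on $\Sigma^\ell$, and a randomized encoding of accepted inputs by elements $Z\in\Sigma^\ell$, all in polynomial time, such that:*

(a) *Each letter of $w(z)$ depends on one symbol of $z$. The function $V$ is a combination of indicators depending on at most two symbols, with nonnegative coefficients whose sum is at most $C$.*

(b) *For every $z$ there is an accepted input $(w',a')$ with $\operatorname{dist}(w(z),w')\le V(z)$.*

(c) *The encoding of $(w,a)$ satisfies $w(Z)=w$ and $V(Z)=0$.*

(d) *For any set of at most $k$ positions of $Z$ there is a set $O$ of at most $k$ letter positions such that the joint law of those symbols depends on $(w,a)$ only through $w_O$.*

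PROOF. Apply Lemma 4. Let $\mathbb F$ be a fixed prime field with more than $\max(2k+1,|\Sigma_0|)$ elements. Read each variable from an element of $\mathbb F$ through a fixed surjection. Each constraint then says that a certain function $\mathbb F^2\to\mathbb F$ vanishes. This function is a polynomial, so it can be evaluated by a bounded number of gates, each applying a polynomial $\Lambda$ of total degree at most two to two earlier values.

Call the variables and the gate outputs *wires*. A wire is *open* if it is a letter of $w$ or the final wire of a constraint. Choose $\eta_1,\dots,\eta_{2k+1}\in\mathbb F$ such that $q(0)=\sum_i\eta_iq(i)$ for all polynomials $q$ of degree at most $2k$.

*The symbols.* For each wire $x$ and each index $1\le i\le2k+1$ there is one symbol. It consists of a polynomial $q_{xi}$ of degree at most $k$, elements $t_{xij}$ for $1\le j\le2k+1$, and two elements $\alpha_{xi},\alpha'_{xi}$. An open wire has one more symbol, a polynomial $q_{x0}$ of degree at most $k$. Put
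$$P_x=\sum_{j\ge1}\eta_jq_{xj},\qquad \sigma_{xi}=\sum_{j\ge1}\eta_jt_{xij}.$$
The value of $x$ is $q_{x0}(0)$ if $x$ is open and $P_x(0)$ otherwise. This defines $w(z)$.

*The checks.* For $1\le i,j\le 2k+1$, the checks of a wire $x$ are:

- $t_{xij}=q_{xj}(i)$;
- if $x$ is open, $q_{x0}(i)=\sigma_{xi}$;
- if $x=\Lambda(y,y')$, then $\alpha_{xi}=\sigma_{yi}$, $\alpha'_{xi}=\sigma_{y'i}$ and $q_{xi}(0)=\Lambda(\alpha_{xi},\alpha'_{xi})$;
- if $x$ is final, $q_{x0}(0)=0$.

Each equation involves at most two symbols. Suppose that all checks hold on the wires of one constraint, including its two variables. Then $\sigma_{xi}=P_x(i)$ on these wires, and $q_{x0}=P_x$ on the open ones. Since $\Lambda(P_y,P_{y'})$ has degree at most $2k$, every gate satisfies $P_x(0)=\Lambda(P_y(0),P_{y'}(0))$. So the values satisfy the constraint.

Let $V$ be $2/\gamma$ times the average, over the constraints, of the number of failed checks on their wires. Then (a) holds. By Lemma 4, the decoded input is within distance $V/2$ of an accepted one. The word $w$ occupies at least half of the input, so (b) follows.

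*The encoding.* Extend $(w,a)$ to a satisfying assignment and lift each variable to $\mathbb F$ by a fixed rule. For a variable $x$, draw a uniform polynomial of degree at most $k$ with that value as its constant term. Use its values at $1,\dots,2k+1$ as the constant terms $q_{xi}(0)$. For a gate, use the constant terms prescribed by the checks. Draw all other coefficients of the $q_{xi}$, $i\ge1$, independently and uniformly. Fill in the remaining entries according to the checks, and set unused entries to zero. This gives (c).

For (d), choose a set $I$ of $k$ nonzero indices containing the nonzero indices of the given positions. Go through the wires in order. For a variable, the constant terms $q_{xi}(0)$, $i\in I$, are independent and uniform. For a gate, they are functions of earlier symbols with indices in $I$. The values $q_{xj}(i)$ with $j\notin I$, $j\ge1$ and $i\in I$ are independent and uniform whatever the constant terms are. Thus the joint law of all symbols with indices in $I$ does not depend on the input.

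Finally, $q_{x0}=P_x$ is determined by the $k$ values $\sigma_{xi}$, $i\in I$, and by $P_x(0)$. On an open wire this last value is zero or the lift of a letter of $w$. □

We can now define the hard densities. Let $\varphi=(\varphi_1,\dots,\varphi_N)$ be a table of Boolean formulas, each coded by $n$ bits; malformed codes count as unsatisfiable. Let $\mathcal C_\varphi$ accept $(w,a)$, with $a\in\{0,1\}^n$, when there is a $\tau$ such that $w=w^\tau$ and $a$ satisfies $\varphi_\tau$. This circuit has polynomial size. Apply Lemma 5 to it, and choose $A=A(k,s)$ so that $m+\ell\le n^A$ for all tables.

Partition $\mathbb T$ into dyadic arcs, one for each symbol in $\Sigma$, and fix a $C^\infty$ density supported inside each arc. Fix also one satisfying assignment for every satisfiable formula. If $\varphi_\tau$ is satisfiable, with assignment $a$, an *observation of type $\tau$* is generated as follows.

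1. The first $m$ coordinates are $u^\tau+\xi$.
2. Encode $(w^\tau,a)$ as $Z$. Draw the next $\ell$ coordinates independently from the densities belonging to $Z_1,\dots,Z_\ell$.
3. The remaining coordinates are independent and uniform.

When all $\varphi_\tau$ are satisfiable, let $f_\varphi$ be the density of an observation of uniformly random type.

**LEMMA 6.** *There is $L_0=L_0(k,s)$ such that $f_\varphi\in\mathscr F$ for $L\ge L_0$.*

PROOF. Given $J$, let $I=J\cap\{1,\dots,m\}$, and let $O$ be supplied by Lemma 5(d) for the symbol positions in $J$. Split according to the value $\omega$ of $w^\tau_O$ and the values of those symbols. This writes the marginal as a bounded number of terms. Each term is a number in $[0,1]$, times a subdensity from Lemma 2(c), times fixed smooth functions of the other coordinates. Both required norms are therefore bounded. □

For $y\in S$, let $u$ be its first $m$ coordinates, and let $z\in\Sigma^\ell$ record the arcs containing the next $\ell$. Given $\varphi$ and types $\tau_1,\dots,\tau_n$, put $\mathcal T=\{\tau_1,\dots,\tau_n\}$ and
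$$\Xi(y)=\Phi(u)-\tfrac12+C_1\lambda^2\bigl[Q(u,w(z))+V(z)\bigr].$$

**LEMMA 7.** *The constants $c_1$ and $c$ can be chosen so that the following holds when $\hat f$ is computed from independent observations of types $\tau_1,\dots,\tau_n$.*

(a) *If $\varphi_\tau$ is satisfiable exactly for $\tau\in\mathcal T$, then $\int\Xi\hat f\ge-1/8$ always.*

(b) *If all $\varphi_\tau$ are satisfiable and the types are independent and uniform, then $\int\Xi\hat f\le-3/8$ with probability at least $9/10$.*

PROOF. (a) By Lemma 5(b), for each $z$ there is $\tau\in\mathcal T$ with $\operatorname{dist}(w(z),w^\tau)\le V(z)$. By (7), $\Xi\ge0$ everywhere on $S$. Also $\Xi\le C_2\lambda^2$, with $C_2\ge1$, by Lemma 3, (6) and Lemma 5(a). Therefore, by (4),
$$\int\Xi\hat f\ge-C_2\lambda^2\delta\ge-C_2c_1 .$$
Choose $c_1=1/(8C_2)$.

(b) The observations now form a sample from $f=f_\varphi\in\mathscr F$. Each cosine in $\Phi$ has Lebesgue integral zero, so Lemma 2(c) gives $|\int\Phi f|\le1/n$. Under $f$ we have $V=0$ and $Q\le2/n+2(2\pi B/n)^2$ almost surely. Thus, uniformly in $\varphi$ and $\mathcal T$,
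$$\int\Xi f=-\tfrac12+o(1).\tag{9}$$

Let $\Theta(u)$ be the vector of all $e(\nu\cdot u_J)$ occurring in the definition of $\Gamma$. Use the averaged inner product, so that $\Gamma(u,u')=\operatorname{Re}\langle\Theta(u),\Theta(u')\rangle$. By Lemma 3, $\sum_{\tau\in\mathcal T}\Theta(u^\tau)$ has squared norm at most $5n/4$. The inequalities of Cauchy–Schwarz and Bessel give
$$\Bigl|\int\Phi\,(\hat f-f)\Bigr|^2\le\frac{5n}{4b^k}\operatorname*{av}_{J\subset\{1,\dots,m\}}\|\hat f_J-f_J\|^2 .\tag{10}$$
This holds for every $\mathcal T$ and every sample, so the dependence between them is harmless.

Next expand the square in $Q$. The function $Q(u,w(z))-1$ is a combination of functions of at most two coordinates, each bounded by one. The sum of the absolute coefficients is at most
$$8\sqrt K+4\operatorname{av}_{l,l'}|\langle g_l,g_{l'}\rangle|\le8\sqrt K+4\|G\|_{\mathrm{HS}}\le20\sqrt K .$$
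The corresponding sum for $V$ is at most $C$. The integral of any one of these functions against $\hat f-f$ is at most $\|\hat f_J-f_J\|$ in absolute value, for any $J$ containing its coordinates. Together with (10), (3) and (4), this yields
$$E\Bigl|\int\Xi\,(\hat f-f)\Bigr|\le C\bigl(\sqrt{n/b^k}+\lambda^2\sqrt K\bigr)R(\hat f,f)^{1/2}\le2C\sqrt{C'c}.$$
For small $c$, assertion (b) follows from (9) and Markov's inequality. □

It remains to turn Lemma 7 into circuits for satisfiability.

The function $\Xi$ is an explicit sum of polynomially many functions of at most $k$ coordinates. Each is polynomially bounded and has a polynomial Lipschitz constant on every cube of a fixed dyadic grid. Moreover $\int|\hat f|\le3$. By tractability, $\int\Xi\hat f$ can be computed to within $1/10$, with probability at least $9/10$, by a circuit of polynomial size. Let the *test* accept when the computed value is at most $-1/4$. It accepts with probability at most $1/10$ in case (a) of Lemma 7, and at least $8/10$ in case (b).

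Let $\mu$ and $\mu'$ be arbitrary distributions on the satisfiable and the unsatisfiable formulas of length $n$, respectively. For $0\le j\le N$ define experiment $j$ as follows.

1. Draw independent uniform types $\tau_1,\dots,\tau_n$.
2. Draw the $\varphi_\tau$ independently: from $\mu'$ if $\tau\le j$ and $\tau\notin\mathcal T$, and from $\mu$ otherwise.
3. Generate observations of these types and run the test.

In experiment $0$ the table is independent of the types, and case (b) applies conditionally on the table. In experiment $N$ case (a) applies. So for some $j$ the acceptance probability in experiment $j-1$ exceeds that in experiment $j$ by at least $1/(2N)$.

These two experiments differ only in the law of $\varphi_j$, and only when $j\notin\mathcal T$. All other random choices can be made in advance, independently of $\varphi_j$. They consist of the types, the other formulas, the noises $\xi$, enough random field elements, the coins of the test, and, for each coordinate of each observation, one uniform draw and one draw from each symbol density. Fix them so that the difference of at least $1/(2N)$ persists. Necessarily $j\notin\mathcal T$.

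No observation has type $j$, so generating the sample requires no satisfying assignment of $\varphi_j$. Build into a circuit the required digits of the fixed choices and of the list, the vectors $g_l$, and the assignments for the sampled formulas. By Lemma 5, everything else is computable from $\varphi_j$ in polynomial size. We obtain a circuit $\mathcal D$ with output in $\{0,1\}$ and size at most $n^{A'}$, where $A'$ does not depend on $n,\mu,\mu'$, such that
$$E_\mu\mathcal D-E_{\mu'}\mathcal D\ge1/(2N).\tag{11}$$

The last step is the usual minimax argument for circuits [see Lipton and Young (1994)]. Consider the finite game in which one player chooses a circuit $\mathcal D$ of size at most $n^{A'}$, the other chooses a satisfiable $\psi$ and an unsatisfiable $\psi'$ of length $n$, and the payoff is $\mathcal D(\psi)-\mathcal D(\psi')$. By (11) its value is at least $1/(2N)$. Hence there are a random circuit $\mathcal D$ and a number $t$ such that
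$$E\mathcal D(\psi)\ge t+\frac1{4N},\qquad E\mathcal D(\psi')\le t-\frac1{4N}$$
for all such $\psi$ and $\psi'$.

Average $O(nN^2)$ independent copies of $\mathcal D$ and compare the result with $t$. By Hoeffding's inequality, some realization is correct on all $2^n$ inputs. Thus satisfiability has circuits of polynomial size for all large $n$, that is, $\mathrm{NP}\subset\mathrm{P/poly}$. Under the hypothesis of (ii), inequality (3) must therefore fail for infinitely many $n$. □
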